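\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\loopie}{\mathcal{L}}
\newcommand{\ideal}[1]{\langle #1\rangle}

\begin{document}

\title[No Computable Bound on Auxiliary Variables for Integer Loops]{No Computable Bound on Auxiliary Variables in the Synthesis of Integer Linear Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given polynomial invariants in $d$ variables, loop synthesis asks for a loop in which these variables run through infinitely many solutions. A linear loop may need auxiliary variables to do so. Humenberger et al., and later Kenison, Kov\'acs and Varonka, asked for an upper bound on their number.

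We show that no computable bound exists for loops over the integers, or over $\Z[1/N]$ for any fixed $N$. Nor does one exist for rational or real loops if the eigenvalues must be real, or if the $d$ variables must trace an unbounded set. In each case the invariants can be taken to be one fixed toric ideal together with a single linear equation. Without that equation, rational loops need no auxiliary variables at all. We also give three equations of fixed degree in six variables, with a parameter $\nu=2^k\geq16$, whose smallest integer loop has exactly $\nu$ variables. The question remains open for unrestricted rational loops, which can avoid our lower bounds by an irrational rotation.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{polynomial invariant} of a loop is a polynomial equation that the loop variables satisfy at every iteration. \emph{Loop synthesis} starts from such equations and looks for a loop that obeys them. Kenison, Kov\'acs and Varonka~\cite{KKV} studied this task for \emph{pure difference binomials}, that is, differences of two monomials. They proved that any $d-1$ such binomials in $d$ variables are invariants of a rational loop that has a diagonal update matrix, visits infinitely many states, and uses only these $d$ variables. For other invariants additional variables can help, and \cite[Section~6]{KKV} leaves open the problem of bounding how many are needed. The problem goes back to Humenberger et al.~\cite{HABK}, whose synthesis method is complete relative to such a bound.

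\emph{We show that for integer loops, and for several natural classes of rational and real loops, there is no computable bound.} Adding one linear equation to pure difference binomials is enough to cause this.
\smallskip

\noindent\textbf{Loops with Auxiliary Variables.}
A \emph{linear loop} with $s$ variables over a ring $R\subseteq\R$ is a program
\[
\loopie\colon\ \bm{x}\leftarrow\bm{x}(0);\ \textrm{while}\ \star\ \textrm{do}\ \bm{x}\leftarrow M\bm{x},
\]
with $\bm{x}(0)\in R^s$ and $M\in R^{s\times s}$. The specification is an ideal $I\subseteq\Q[x_1,\dots,x_d]$ with $d\leq s$. We call $x_1,\dots,x_d$ \emph{visible} and the remaining variables \emph{auxiliary}. The \emph{visible state} at time $n$ consists of the first $d$ entries of $M^n\bm{x}(0)$, and these states form the \emph{visible orbit}. The loop \emph{satisfies} $I$ if $I$ vanishes on the visible orbit. It is \emph{non-trivial} if the visible orbit is infinite. We allow the loop to have further invariants, so this is \emph{weak} synthesis in the terminology of~\cite{AKSV}.

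\begin{example}\label{ex:one}
Let $J_\nu\subseteq\Q[p,q,r,u,v,w]$ be the ideal given by the equations
\[
2p^2-q^2=1,\qquad u^2+2v^2=1+qw,\qquad r^2-2\nu^2p^2q^2(1+qw)^2=1.
\]
The integer loop $\loopie_1$ in Figure~\ref{fig:loop} satisfies $J_4$ with one auxiliary variable. For $\nu=2^{100}$ a non-trivial integer loop still exists, but the smallest one has $2^{100}$ variables (Theorem~\ref{thm:six}).
\end{example}

\begin{figure}[ht]
\[
\begin{array}{l}
(p,q,r,u,v,w,h):=(1,1,17,1,1,2,12);\\
\textbf{while}\ \star\ \textbf{do}\\
\quad (p,q,u,v,w):=(3p+2q,\ 4p+3q,\ 4p+3q,\ 3p+2q,\ 8p+6q);\\
\quad (r,h):=(577r+816h,\ 408r+577h);\\
\textbf{end while}
\end{array}
\]
\caption{The loop $\loopie_1$, with auxiliary variable $h$.}\label{fig:loop}
\end{figure}

\noindent\textbf{Loops and Real Curves.}
It is easy to write equations that have a complicated family of solutions. The difficulty is to exclude all the simple families, because a non-trivial loop may keep most variables fixed and move any one that it can. We exclude them by a sign argument. The orbit of a loop lies on finitely many real curves, up to a finite prefix, and the invariants hold along the whole of each curve. A coordinate that moves along a hyperbola must change sign somewhere on its curve, even if it is positive at every iteration. Sums of squares forbid such sign changes. In this way we force one chosen variable to move, and its motion is expensive.
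\smallskip

\noindent\textbf{Our Contributions.}
Call a non-trivial loop \emph{admissible} if its visible orbit is unbounded or all eigenvalues of $M$ are real. Every non-trivial integer loop is admissible, as is every non-trivial loop produced by the procedure in \cite[Section~3]{KKV}.
\begin{enumerate}
\item For $\nu=2^k\geq16$, the least number of variables of an admissible rational loop satisfying $J_\nu$ is exactly $\nu$, and an integer loop attains it (Section~\ref{sec:curves}). Thus $d$ and the degree do not bound $s$ for these loops.
\item For every partial computable function $\varphi$ we construct ideals $I_z$, $z\in\N$, with $d$ and the degree fixed. If $\varphi(z)$ is defined, then $I_z$ has a non-trivial integer loop, and all its admissible real loops have more than $\varphi(z)$ variables. Otherwise it has no admissible real loop (Section~\ref{sec:main}).
\item For each $N\geq1$ we obtain the same result for all non-trivial loops over $\Z[1/N]$, admissible or not (Section~\ref{sec:denominators}).
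\end{enumerate}
In Section~\ref{sec:toric} we deduce the following.

\begin{corollary}\label{cor:main}
Let $\mathcal{C}$ be one of these classes of non-trivial linear loops:
\begin{enumerate}
\item[(a)] loops over $\Z[1/N]$, for a fixed $N\geq1$;
\item[(b)] rational loops, or real loops, whose eigenvalues are all real;
\item[(c)] rational loops, or real loops, with an unbounded visible orbit.
\end{enumerate}
There is a toric ideal $I_T$ for which no total computable function $\beta$ has the following property: for every rational linear form $L$, if some loop in $\mathcal{C}$ satisfies $I_T+\ideal{L}$, then some loop in $\mathcal{C}$ with at most $\beta(L)$ variables does.
\end{corollary}

Section~\ref{sec:bits} shows that the exponential bit size anticipated in~\cite{KKV} for pure difference binomials cannot be avoided. Section~\ref{sec:conclusion} discusses related work and the case that we leave open.

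\section{Preliminaries}\label{sec:prelim}

\subsection{Exponential Polynomials}
An \emph{exponential polynomial} is a function $f(t)=\sum_\lambda P_\lambda(t)\eu^{\lambda t}$ on $\CC$, where the sum is finite, $\lambda\in\CC$, and $P_\lambda\in\CC[t]$. This representation is unique. The $\lambda$ with $P_\lambda\neq0$ are the \emph{frequencies} of $f$. The frequencies of a tuple are those that occur in at least one of its entries. We call $f$ \emph{real} if $f(\R)\subseteq\R$. We use two elementary facts.
\begin{enumerate}
\item[(E1)] If $fg=1$ for exponential polynomials $f,g$, then $f=c\,\eu^{\lambda t}$. Indeed, order $\CC=\R^2$ lexicographically. Largest frequencies add under multiplication, and so do smallest ones. Hence $f$ and $g$ have one frequency each, and their polynomial coefficients multiply to $1$.
\item[(E2)] If $f$ has only real frequencies and is bounded on $\R$, then $f$ is constant. This follows by comparing terms as $t\to\pm\infty$.
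\end{enumerate}

A \emph{curve on} an ideal $I\subseteq\Q[x_1,\dots,x_d]$ is a $d$-tuple of real exponential polynomials on which $I$ vanishes identically. We name its entries after the corresponding variables. A \emph{change of time} $t\mapsto\alpha t+\beta$, with $\alpha,\beta\in\R$ and $\alpha\neq0$, maps curves on $I$ to curves on $I$ and preserves the number of frequencies.

\subsection{Diophantine Equations and Sums of Squares}
Besides Lagrange's four-square theorem, we use the following two results.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich; see~\cite{Mat}]\label{thm:dprm}
For every partial computable function $\varphi\colon\N\to\N$ there is a polynomial $F\in\Z[z,k_1,\dots,k_m]$ with the following property. For $z\in\N$ and $k_1\in\Z$, the equation $F=0$ has a solution $k_2,\dots,k_m\in\Z$ if and only if $\varphi(z)$ is defined and equals $k_1$.
\end{theorem}
We say that $F$ \emph{represents} $\varphi$.

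\begin{theorem}[Pourchet~\cite{Pou}]\label{thm:pourchet}
A polynomial in $\Q[q]$ that is non-negative on $\R$ is a sum of five squares in $\Q[q]$.
\end{theorem}

\section{From loops to curves and back}\label{sec:curves}

In this section we show that the number of variables of a loop bounds the number of frequencies of its curves. We prove a converse for curves parametrised by a hyperbola, and then analyse Example~\ref{ex:one}.

\subsection{The Curves of a Loop}

\begin{lemma}\label{lem:curves}
Let $\loopie$ be a real loop with $s$ variables that satisfies $I$. There are an integer $b\geq1$ and curves $\bm{f}_j$ on $I$, for $s\leq j<s+b$, such that:
\begin{enumerate}
\item $\bm{f}_j(n)$ is the visible state at time $j+bn$, for all $n\in\N$;
\item $\bm{f}_j$ has at most $s$ frequencies;
\item an entry of $\bm{f}_j$ that takes finitely many values on $\N$ is constant;
\item if all eigenvalues of $M$ are real, then all frequencies are real and $b\mid4$.
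\end{enumerate}
If $\loopie$ is admissible, then some $\bm{f}_j$ is unbounded on $\R$.
\end{lemma}
\begin{proof}
Let $\Gamma\subseteq\CC^*$ be the group generated by the non-zero eigenvalues of $M$. It is closed under complex conjugation. Let $h$ be the order of its torsion subgroup. The $h$th powers in $\Gamma$ form a free abelian group. Choosing logarithms of a basis gives a homomorphism $\lambda_0\colon\Gamma\to\CC$ with $\eu^{\lambda_0(\gamma)}=\gamma^h$. Put $b=2h$ and $\lambda(\gamma)=\lambda_0(\gamma)+\overline{\lambda_0(\bar\gamma)}$. Then $\lambda$ is a homomorphism with
\[
\eu^{\lambda(\gamma)}=\gamma^b\qquad\text{and}\qquad\lambda(\bar\gamma)=\overline{\lambda(\gamma)}.
\]
The exponential function is injective on $\lambda(\Gamma)$, since $\gamma^b=1$ implies $b\lambda(\gamma)=0$.

For $n\geq s$ the visible state has the form $\sum_\gamma\bm{P}_\gamma(n)\gamma^n$. Here $\gamma$ runs over the non-zero eigenvalues, and the $\bm{P}_\gamma$ are vectors of polynomials with $\bm{P}_{\bar\gamma}=\overline{\bm{P}_\gamma}$. Define
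\[
\bm{f}_j(t)=\sum_\gamma\gamma^j\bm{P}_\gamma(j+bt)\,\eu^{\lambda(\gamma)t}.
\]
This tuple is real and has properties (1), (2) and (4).

Suppose that a polynomial $P$ vanishes on $\bm{f}_j(\N)$. Write $P(\bm{f}_j(t))=\sum_{\mu\in\lambda(\Gamma)}Q_\mu(t)\eu^{\mu t}$. The numbers $\eu^\mu$ are distinct, so the sequences $n^i\eu^{\mu n}$ are linearly independent and every $Q_\mu$ is zero. Hence $P$ vanishes identically on $\bm{f}_j$. Taking $P\in I$ shows that $\bm{f}_j$ is a curve on $I$. Taking $P=\prod_c(x_i-c)$, where $c$ runs over the values of the $i$th entry on $\N$, gives (3).

Finally, if the visible orbit is unbounded, then so is some $\bm{f}_j$. If it is infinite and the eigenvalues are real, then some $\bm{f}_j$ is non-constant, and this curve is unbounded by (E2).
\end{proof}

The next lemma is the sign argument announced in the introduction.

\begin{lemma}\label{lem:sign}
Let $f,g$ be real exponential polynomials with $f^2-g^2=1$.
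\begin{enumerate}
\item If $g$ is bounded above or bounded below on $\R$, then $f$ and $g$ are constant.
\item If $g$ is not constant, then $g=\sinh t$ and $f=\pm\cosh t$ after a change of time.
\item If $g(0)=0$, then $g=\sinh\mu t$ and $f=\pm\cosh\mu t$, where $\mu=g'(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (E1), $f+g=c\,\eu^{\lambda t}$ and $f-g=c^{-1}\eu^{-\lambda t}$. Both $c$ and $\lambda$ are real, because $f+g$ is real. If $\lambda=0$, then $f$ and $g$ are constant. Otherwise write $c=\pm\eu^{-\lambda t_0}$ with $t_0\in\R$. Then $g=\sinh(\pm\lambda(t-t_0))$ and $f=\pm\cosh(\lambda(t-t_0))$. All three claims follow.
\end{proof}

\subsection{Loops from Curves}
Fix an integer $A\geq1$ and put $D=A^2+1$. Only $D=2$ is needed before Section~\ref{sec:denominators}. Let
\[
p_*(t)=\frac{\cosh t}{\sqrt{D}},\qquad q_*(t)=\sinh t,\qquad t_*=\log(A+\sqrt{D}).
\]
Then $Dp_*^2-q_*^2=1$, $p_*(t_*)=1$ and $q_*(t_*)=A$.

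\begin{lemma}\label{lem:loop}
Let $\bm{f}=(f_1,\dots,f_d)$ be a curve on $I$ with entries in $\Q[p_*,q_*]$, one of which is $q_*$. Suppose that $\bm{f}(t_*)\in\Z^d$. Then $I$ is satisfied by an integer loop with positive eigenvalues and an unbounded visible orbit. If $f_1,\dots,f_d$ are linearly independent, then the number of variables of this loop is at most the number of frequencies of $\bm{f}$.
\end{lemma}
\begin{proof}
The functions $p_*^i$ and $q_*p_*^i$, for $i\geq0$, span $\Z[p_*,q_*]$ over $\Z$ and are linearly independent over $\R$. Hence elements of $\Q[p_*,q_*]$ that are independent over $\Q$ remain so over $\R$. The shift $(\sigma f)(t)=f(t+2t_*)$ satisfies
\[
\sigma p_*=(2A^2+1)p_*+2Aq_*,\qquad\sigma q_*=2ADp_*+(2A^2+1)q_*.
\]
This substitution has determinant $1$, so $\sigma$ is an automorphism of $\Z[p_*,q_*]$.

Let $W$ be the $\Q$-span of all $\sigma^nf_i$ with $n\in\Z$. It lies in the real span of the functions $\eu^{\lambda t}$, where $\lambda\in\Z$ runs over the frequencies of $\bm{f}$. Thus $\dim W$ is at most the number of frequencies, and the eigenvalues of $\sigma$ on $W$ are among the positive numbers $\eu^{2\lambda t_*}$.

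Extend $f_1,\dots,f_d$ to a spanning set of $W$ by as few elements as possible, scaled to take integer values at $t_*$. Let $\Lambda$ be the $\Z$-span of this set and $\bm{g}$ a $\Z$-basis of $\Lambda$. If the $f_i$ are independent, take the spanning set itself as $\bm{g}$. The lattice $\Lambda_0=W\cap\Z[p_*,q_*]$ spans $W$ and satisfies $\sigma\Lambda_0=\Lambda_0$. Choose an integer $c\geq1$ with $c\Lambda_0\subseteq\Lambda\subseteq c^{-1}\Lambda_0$. There are finitely many lattices between these two bounds, and $\sigma$ permutes them. Therefore $\sigma^h\Lambda=\Lambda$ for some $h\geq1$, and $\sigma^h\bm{g}=M\bm{g}$ for an integer matrix $M$.

The integer loop with matrix $M$ and initial vector $\bm{g}(t_*)$ visits the points $\bm{g}((1+2hn)t_*)$. If the $f_i$ are independent, they are its first $d$ variables. Otherwise write $\bm{f}=C\bm{g}$ with an integer matrix $C$, and prepend $d$ variables with initial value $\bm{f}(t_*)$ and update $\bm{f}\leftarrow\bm{f}+C(M-\mathrm{Id})\bm{g}$. This adds only the eigenvalue $1$. In both cases the visible orbit lies on $\bm{f}$, and it is unbounded because $q_*(t)\to\infty$.
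\end{proof}

\subsection{An Exact Count in Six Variables}
For $\nu=2^k\geq4$, let $J_{D,\nu}$ be the ideal given by
\begin{equation}\label{eq:six}
Dp^2-q^2=1,\quad u^2+Dv^2=1+qw,\quad r^2-D\nu^2p^2q^2(1+qw)^2=1.
\end{equation}
Thus $J_\nu=J_{2,\nu}$. Since $D$ is not a square, \emph{every rational solution has $q\neq0$}.

\begin{lemma}\label{lem:dichotomy}
Let $\bm{f}=(p,q,r,u,v,w)$ be a curve on $J_{D,\nu}$.
\begin{enumerate}
\item If $q$ is a non-zero constant, then $p$, $r$, $w$ and $u^2+Dv^2$ are constant.
\item If $q$ is not constant, then $\bm{f}$ has at least $\nu$ frequencies.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\rho=u^2+Dv^2=1+qw$ and $g=\sqrt{D}\,\nu pq\rho$, so that $r^2-g^2=1$.

In case (1), $p$ is also a non-zero constant. As $\rho\geq0$ on $\R$, the function $g$ is bounded on one side. By Lemma~\ref{lem:sign}(1), $r$ and $g$ are constant. Hence so are $\rho$ and $w$.

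In case (2) we may assume that $q=\sinh t$ and $\sqrt{D}\,p=\epsilon\cosh t$ with $\epsilon=\pm1$. Then $\epsilon g=\frac{\nu}{2}\rho\sinh2t$ and $\rho(0)=1$. So $\epsilon g$ vanishes at $0$ and has derivative $\nu$ there. Lemma~\ref{lem:sign}(3) gives $\epsilon g=\sinh\nu t$ and $r=\pm\cosh\nu t$. Let $m$ run over the $\nu/4$ odd positive integers below $\nu/2$. Then
\[
\rho=\frac{2\sinh\nu t}{\nu\sinh2t}=\frac{4}{\nu}\sum_m\cosh2mt=1+\frac{8}{\nu}\sum_m\sinh^2mt,
\]
and therefore
\begin{equation}\label{eq:w}
w=\frac{8}{\nu}\sum_m\frac{\sinh^2mt}{\sinh t}=\frac{8}{\nu}\sum_m\sum_{j=1}^{m}\sinh\bigl((2j-1)t\bigr).
\end{equation}
The frequencies of $w$ are the $\nu-2$ odd integers of absolute value at most $\nu-3$. Those of $r$ are $\pm\nu$.
\end{proof}

\begin{lemma}\label{lem:sixcurve}
There is a curve on $J_{D,\nu}$ with $(p,q)=(p_*,q_*)$, with entries in $\Z[p_*,q_*]$, and with exactly $\nu$ frequencies. If $\nu\geq16$, its entries are linearly independent.
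\end{lemma}
\begin{proof}
Put $(a_0,b_0)=(q_*,p_*)$ and $(a_{i+1},b_{i+1})=(a_i^2+Db_i^2,\,2a_ib_i)$. For $i\geq1$ we have $a_i=\cosh2^it$ and $\sqrt{D}\,b_i=\sinh2^it$. Define $r=a_k$, and define $u,v\in\Z[p_*,q_*]$ by
\[
u+v\sqrt{-D}=\prod_{i=0}^{k-2}\bigl(a_i+b_i\sqrt{-D}\bigr).
\]
Taking norms gives $u^2+Dv^2=a_1\cdots a_{k-1}$. Since $a_1=1+2q_*^2$ and $b_1=2p_*q_*$, induction gives $(a_i,b_i)\equiv(1,0)$ modulo $q_*$ for $i\geq1$. Hence $w=(a_1\cdots a_{k-1}-1)/q_*$ lies in $\Z[p_*,q_*]$. Finally, $b_k=\nu p_*q_*a_1\cdots a_{k-1}$ and $a_k^2-Db_k^2=1$. So \eqref{eq:six} holds.

With $\kappa=((1+\iu)/2)^{k-1}$ we have
\[
u+\iu\sqrt{D}\,v=\kappa\,(\eu^t+\iu\eu^{-t})\prod_{i=1}^{k-2}\bigl(\eu^{2^it}-\iu\eu^{-2^it}\bigr).
\]
The coefficients of $u$ and $v$ are real, so their frequencies are odd and at most $\nu/2-1$ in absolute value. They occur in $w$, which is given by \eqref{eq:w}. Thus the curve has exactly $\nu$ frequencies.

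Now let $\nu\geq16$ and consider a real linear relation among the entries. The frequency $\nu$ occurs only in $r$, and $\nu-3$ only in $w$, so neither takes part. Among $p,q,u,v$, the frequencies $\nu/2-1$ and $\nu/2-3$ can occur only in $u$ and $v$. Their coefficients in $u+\iu\sqrt{D}\,v$ are $\kappa$ and $\iu\kappa$, which are independent over $\R$. So $u$ and $v$ do not take part either. Since $p_*$ and $q_*$ are independent, the relation is trivial.
\end{proof}

\begin{theorem}\label{thm:six}
Let $\nu=2^k\geq16$. The ideal $J_\nu$ is satisfied by a non-trivial integer loop with positive eigenvalues and exactly $\nu$ variables. It is satisfied by no admissible rational loop with fewer variables.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:curves}, an admissible rational loop with $s$ variables gives an unbounded curve with at most $s$ frequencies. This curve has rational values on $\N$, so $q$ is not identically zero. If $q$ were constant, Lemma~\ref{lem:dichotomy}(1) would make the curve bounded. Hence $s\geq\nu$ by Lemma~\ref{lem:dichotomy}(2). Lemmas~\ref{lem:loop} and~\ref{lem:sixcurve} give the required loop with at most $\nu$ variables.
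\end{proof}

\section{From computable functions to polynomial invariants}\label{sec:main}

We now make the required number of variables exceed the output of an arbitrary computation. In this section $D=2$ and $H(X,Y)=2X^2-Y^2-1$. We first outline the construction and then justify each step.

\subsection*{Construction}\leavevmode\par\smallskip
\hrule\smallskip
\noindent\textbf{Input:} A partial computable function $\varphi$ and a number $z\in\N$.

\noindent\textbf{(Step 1)} Encode the unknowns of a Diophantine equation as frequencies, measured against one variable $q$.

\noindent\textbf{(Step 2)} Add two equations that force $q$ to move on every unbounded curve.

\noindent\textbf{(Step 3)} If $\varphi(z)$ is defined, build a curve that yields an integer loop.

\noindent\textbf{Output:} An ideal $I_z$ whose admissible loops have more than $\varphi(z)$ variables.
\smallskip\hrule

\subsection*{Input}
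Let $F\in\Z[z,k_1,\dots,k_m]$ represent $\varphi$. We encode $k_i$ by the odd number $2k_i+1$, and so put
\[
\tilde F(z,y_1,\dots,y_m)=2^{\deg F}F\Bigl(z,\frac{y_1-1}{2},\dots,\frac{y_m-1}{2}\Bigr)\in\Z[z,y_1,\dots,y_m].
\]
We use the following $d=2m+15$ variables:
\[
p,\ q,\ w,\ c,\quad r_0,\dots,r_m,\quad y_0,\dots,y_m,\quad u_1,\dots,u_4,\quad v_1,\dots,v_5.
\]
The ideal $I_z$ is given by equations \eqref{eq:base}--\eqref{eq:cap} below.

\subsection*{Step 1: Integers as frequencies}
The first group of equations is
\begin{align}
H(p,q)&=0,\label{eq:base}\\
H(pr_i,qy_i)&=0\qquad(0\leq i\leq m),\label{eq:mult}\\
\tilde F(z,y_1,\dots,y_m)&=qw.\label{eq:dioph}
\end{align}

\begin{lemma}\label{lem:step1}
Suppose that a curve satisfies \eqref{eq:base}--\eqref{eq:dioph} and that $q$ is not constant. Then $\varphi(z)$ is defined and the curve has more than $\varphi(z)$ frequencies.
\end{lemma}
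\begin{proof}
By Lemma~\ref{lem:sign}(2) we may assume that $q=\sinh t$ and $\sqrt2\,p=\pm\cosh t$. Put $\mu_i=y_i(0)\in\R$. Lemma~\ref{lem:sign}(3), applied to \eqref{eq:mult}, gives
\[
qy_i=\sinh\mu_it,\qquad\sqrt2\,pr_i=\pm\cosh\mu_it.
\]
These identities hold on all of $\CC$. At $t=\pi\iu/2$ we have $p=0$, and so $\cos(\pi\mu_i/2)=0$. Thus each $\mu_i$ is an odd integer. At $t=0$, equation \eqref{eq:dioph} reads $\tilde F(z,\mu_1,\dots,\mu_m)=0$. Hence $\varphi(z)$ is defined and $\mu_1=2\varphi(z)+1$. It follows that
\[
y_1=\frac{\sinh\mu_1t}{\sinh t}=\sum_{j=-\varphi(z)}^{\varphi(z)}\eu^{2jt}
\]
has $2\varphi(z)+1$ frequencies.
\end{proof}

\subsection*{Step 2: Forcing \texorpdfstring{$q$}{q} to move}
So far a small loop could keep $q$ constant and move a single pair $(r_i,y_i)$ along its hyperbola. To prevent this, we write $K=u_1^2+\dots+u_4^2$ and add the equations
\begin{align}
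H(c,K)&=0,\label{eq:freeze}\\
Kr_0^2y_0&=y_0^2+y_1^2+\dots+y_m^2+w^2+v_1^2+\dots+v_5^2.\label{eq:cap}
\end{align}
The first makes $K$ a constant while allowing it to be arbitrarily large. The second fixes the sign of $y_0$ and bounds the other variables in terms of $r_0$.

\begin{lemma}\label{lem:step2}
A curve on $I_z$ on which $q$ is constant is bounded on $\R$.
\end{lemma}
\begin{proof}
By \eqref{eq:base}, $p$ is a non-zero constant. Since $K\geq0$ on $\R$, equation \eqref{eq:freeze} and Lemma~\ref{lem:sign}(1) show that $c$ and $K$ are constant. So the $u_i$ are bounded.

We have $y_0\geq0$ on $\R$. Indeed, at a point with $y_0<0$ the right side of \eqref{eq:cap} would be positive and the left side would not. Hence $qy_0$ is bounded on one side. By \eqref{eq:mult} and Lemma~\ref{lem:sign}(1), $pr_0$ is constant, and so is $r_0$.

Now \eqref{eq:cap} gives $y_0^2\leq Kr_0^2y_0$, so $0\leq y_0\leq Kr_0^2$. The right side of \eqref{eq:cap} is therefore at most the constant $(Kr_0^2)^2$. This bounds $w$ and all $y_i$ and $v_i$. Finally, \eqref{eq:mult} bounds the $r_i$.
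\end{proof}

\subsection*{Step 3: An integer loop}
It remains to check that Step~2 has not removed the intended solutions.

\begin{lemma}\label{lem:step3}
If $\varphi(z)$ is defined, then some curve on $I_z$ meets the hypotheses of Lemma~\ref{lem:loop}.
\end{lemma}
\begin{proof}
Take $(p,q)=(p_*,q_*)$, so that $q(t_*)=1$. For odd $\mu\in\Z$ put
\[
Y_\mu=\frac{\sinh\mu t}{\sinh t},\qquad R_\mu=\frac{\cosh\mu t}{\cosh t}.
\]
Both families satisfy $X_{\mu+2}+X_{\mu-2}=(4q^2+2)X_\mu$, with $Y_{\pm1}=\pm1$ and $R_{\pm1}=1$. So $Y_\mu$ and $R_\mu$ are polynomials in $\Z[q]$ of degree $|\mu|-1$. The constant term of $Y_\mu$ is its value at $t=0$, namely $\mu$.

Choose odd integers $\mu_1,\dots,\mu_m$ with $\tilde F(z,\mu_1,\dots,\mu_m)=0$. Put $y_i=Y_{\mu_i}$ and $r_i=R_{\mu_i}$. Then $w=\tilde F(z,y_1,\dots,y_m)/q$ lies in $\Z[q]$. Next choose an odd $\mu_0\geq3$ so large that, with $y_0=Y_{\mu_0}$ and $r_0=R_{\mu_0}$, the degree $3(\mu_0-1)$ of $r_0^2y_0$ exceeds that of
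\[
S=y_0^2+y_1^2+\dots+y_m^2+w^2.
\]
Equations \eqref{eq:base}--\eqref{eq:dioph} now hold.

We have $r_0^2y_0\geq1$ for all real $q$, so $S/(r_0^2y_0)$ is bounded on $\R$. The equation $2c^2-K^2=1$ has integer solutions with $K$ arbitrarily large. Choose one for which $G=Kr_0^2y_0-S\in\Z[q]$ is positive on $\R$, and choose integers $u_i$ with $K=u_1^2+\dots+u_4^2$. By Theorem~\ref{thm:pourchet}, $G=v_1^2+\dots+v_5^2$ for some $\bm{v}\in\Q[q]^5$. This gives \eqref{eq:freeze} and \eqref{eq:cap}.

All entries other than $\bm{v}$ are integers at $t_*$. The squared length of $\bm{v}(t_*)\in\Q^5$ is the value of $G$ at $q=1$, a positive integer. By Lagrange's theorem some $\bm{v}'\in\Z^5$ has the same length. If $\bm{v}'\neq\bm{v}(t_*)$, apply to $\bm{v}$ the reflection in the hyperplane orthogonal to $\bm{v}(t_*)-\bm{v}'$. This reflection is rational, preserves the sum of squares, and sends $\bm{v}(t_*)$ to $\bm{v}'$.
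\end{proof}

\subsection*{Output}
The three steps combine as follows.

\begin{theorem}\label{thm:main}
Let $\varphi\colon\N\to\N$ be a partial computable function. There are $d\in\N$ and finitely many polynomials in $\Z[z,x_1,\dots,x_d]$ whose specialisations at each $z\in\N$ generate an ideal $I_z$ with these properties.
\begin{enumerate}
\item If $\varphi(z)$ is defined, then $I_z$ is satisfied by an integer loop with positive eigenvalues and an unbounded visible orbit.
\item If $I_z$ is satisfied by an admissible real loop with $s$ variables, then $\varphi(z)$ is defined and $s>\varphi(z)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) follows from Lemmas~\ref{lem:step3} and~\ref{lem:loop}. For (2), Lemma~\ref{lem:curves} gives an unbounded curve on $I_z$ with at most $s$ frequencies. By Lemma~\ref{lem:step2}, $q$ is not constant on it, so Lemma~\ref{lem:step1} applies.
\end{proof}

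Over the reals, the unknown number of variables is the only obstacle to deciding synthesis with real eigenvalues.

\begin{corollary}\label{cor:undecidable}
It is undecidable whether a given ideal is satisfied by a non-trivial real loop with real eigenvalues. The problem becomes decidable when the number $s$ of variables is also given.
\end{corollary}
\begin{proof}
For the first claim, apply Theorem~\ref{thm:main} to a function with undecidable domain.

For the second, we write the conditions as a first-order sentence about the entries of $M$ and $\bm{x}(0)$ and apply Tarski's decision procedure. Having real eigenvalues is such a condition. A generator of degree $\delta$, evaluated along the orbit, obeys a monic linear recurrence of order $\binom{s+\delta}{\delta}$, so only that many terms need testing. By Lemma~\ref{lem:curves}, the visible orbit is finite exactly when the visible states at times $n$ and $n+4$ agree for all $n\geq s$. By the Cayley--Hamilton theorem it suffices to test $s\leq n<2s$.
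\end{proof}

\section{Further results}\label{sec:further}

\subsection{Loops with Prescribed Denominators}\label{sec:denominators}
Every rational loop is defined over some ring $\Z[1/N]$. Once $N$ is fixed, we can drop the admissibility assumption. To do so we replace sums of squares by forms that are also anisotropic at the primes dividing $N$.

\begin{theorem}\label{thm:denominators}
Let $N\geq1$ and let $\varphi\colon\N\to\N$ be a partial computable function. There are $d\in\N$ and finitely many polynomials in $\Q[z,x_1,\dots,x_d]$ whose specialisations at each $z\in\N$ generate an ideal $I'_z$ with these properties.
\begin{enumerate}
\item If $\varphi(z)$ is defined, then $I'_z$ is satisfied by a non-trivial integer loop.
\item If $I'_z$ is satisfied by a non-trivial loop over $\Z[1/N]$ with $s$ variables, then $\varphi(z)$ is defined and $s>\varphi(z)$.
\end{enumerate}
\end{theorem}

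Enlarging the ring only strengthens the theorem. We therefore assume that $N$ is squarefree and has an odd number of prime factors. Write $v_\ell$ for the $\ell$-adic valuation. Call a rational quadratic form \emph{$N$-definite} if it is positive definite and has no non-trivial zero over $\Q_\ell$ for any prime $\ell\mid N$. Such a form takes each value only finitely often on vectors over $\Z[1/N]$. Indeed, by compactness of the unit spheres, its level sets are bounded over $\R$ and over each of these fields $\Q_\ell$.

\begin{lemma}\label{lem:quaternion}
There are an $N$-definite quadratic form $Q$ and a rational linear form $T$, both in four variables, with the following properties.
\begin{enumerate}
\item If $\bm{a}\in\Z[1/N]^4$ and $Q(\bm{a})=N(1+Ny)$ with $y\in\Z$, then $T(\bm{a})\in\Z$.
\item For each $k\in\Z$ and all sufficiently large $y\in\Z$, there is $\bm{a}\in\Z^4$ with $Q(\bm{a})=N(1+Ny)$ and $T(\bm{a})=k$.
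\end{enumerate}
\end{lemma}
\begin{proof}
We use the following standard facts; see \cite[Chapters 10, 14, 15 and 17]{Voight}. There is a quaternion algebra $B$ over $\Q$ ramified exactly at infinity and at the primes dividing $N$. Its completions at these places are division algebras, so its reduced norm is $N$-definite. A quadratic field in which none of these places splits embeds in $B$. Every integral element of $B$ lies in a maximal order, and there are finitely many maximal orders up to conjugacy.

Let $\Omega$ be the sum of one maximal order from each conjugacy class. It is a lattice of rank four that contains a conjugate of every integral element, and the reduced trace is integer-valued on it. Identify $\Omega$ with $\Z^4$. Let $Q$ be the reduced norm and $T$ the reduced trace divided by $N$.

In (1), the trace $\tau=NT(\bm{a})$ lies in $\Z[1/N]$. Suppose that $v_\ell(\tau)\leq0$ for some $\ell\mid N$. Since $v_\ell(Q(\bm{a}))=1$, the Newton polygon of $X^2-\tau X+Q(\bm{a})$ has two distinct slopes. So this polynomial has two distinct roots in $\Q_\ell$. It annihilates $\bm{a}$ in the division algebra $B\otimes\Q_\ell$, which forces $\bm{a}$ to be a scalar. But then the two roots coincide, a contradiction. Hence $\tau\in N\Z$.

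In (2), the polynomial $X^2-NkX+N(1+Ny)$ is Eisenstein at every $\ell\mid N$, and it has no real root when $y$ is large. So it has a root in $B\setminus\Q$. This root is integral, and we take for $\bm{a}$ a conjugate of it in $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:denominators}]
We first choose $A\geq1$ so that $-D=-(A^2+1)$ is a non-square in $\Q_\ell$ for all $\ell\mid N$. For $\ell=2$ take $A$ odd. For $\ell\equiv3\pmod4$ take $A\equiv0\pmod\ell$. For $\ell\equiv1\pmod4$ take $A^2\equiv n-1\pmod\ell$, where $n$ is the least positive non-residue. The Chinese remainder theorem combines these choices. Then $u^2+Dv^2$ is $N$-definite.

Let $F\in\Z[z,k_1,\dots,k_m]$ represent $z\mapsto2^{\varphi(z)+2}$. Our variables are $c,y,p,q,r,u,v,w$ and $m$ blocks $\bm{a}_1,\dots,\bm{a}_m$ of four variables each. The ideal $I'_z$ is given by
\begin{gather*}
c^2-Ny^2=1,\qquad Q(\bm{a}_i)=N(1+Ny)\quad(1\leq i\leq m),\\
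F\bigl(z,T(\bm{a}_1),\dots,T(\bm{a}_m)\bigr)=0,
\end{gather*}
together with the equations \eqref{eq:six}, in which we substitute $T(\bm{a}_1)$ for $\nu$.

Suppose that $\varphi(z)$ is defined. Pell's equation $c^2-Ny^2=1$ has arbitrarily large integer solutions. By Lemma~\ref{lem:quaternion}(2), the displayed equations have an integer solution with $T(\bm{a}_1)=2^{\varphi(z)+2}$. Append these constants to the curve of Lemma~\ref{lem:sixcurve} and apply Lemma~\ref{lem:loop}. This proves (1).

For (2), Lemma~\ref{lem:curves} gives a curve $\bm{f}$ on $I'_z$ with at most $s$ frequencies such that $\bm{f}(\N)$ is an infinite subset of $\Z[1/N]^d$. Since $Q\geq0$, the entry $y$ is bounded below on $\R$. So $c$ and $y$ are constant by Lemma~\ref{lem:sign}(1). For $\ell\mid N$, the valuation of $c^2$ is even or infinite and that of $Ny^2$ is odd or infinite. As the difference is $1$, neither valuation is negative. Thus $y\in\Z$.

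Because $Q$ is $N$-definite, each $\bm{a}_i$ takes finitely many values on $\N$. It is therefore constant, by Lemma~\ref{lem:curves}(3). Lemma~\ref{lem:quaternion}(1) shows that each $T(\bm{a}_i)$ is an integer. Hence $\varphi(z)$ is defined, and $(p,q,r,u,v,w)$ is a curve on $J_{D,\nu}$ with $\nu=2^{\varphi(z)+2}$.

If $q$ were constant, it would be non-zero, as the curve has rational points. Lemma~\ref{lem:dichotomy}(1) and the $N$-definiteness of $u^2+Dv^2$ would then make $\bm{f}(\N)$ finite. So $q$ is not constant, and Lemma~\ref{lem:dichotomy}(2) gives $s\geq\nu>\varphi(z)$.
\end{proof}

\subsection{A Toric Ideal and One Linear Equation}\label{sec:toric}
Recall that a \emph{toric ideal} is the kernel of a homomorphism that sends each variable to a Laurent monomial. By~\cite{KKV}, which builds on~\cite{GS}, every toric ideal is the invariant ideal of a diagonal rational loop without auxiliary variables. We now show what one further equation can do.

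\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\varphi(z)$ be the number of steps after which the $z$th Turing machine halts on the empty input. Take the ideals of Theorem~\ref{thm:denominators} in case (a), and those of Theorem~\ref{thm:main} otherwise. Write the sum of the squares of their generators as $\sum_{\alpha\in E}c_\alpha(z)\bm{x}^\alpha$, where the finite set $E\subseteq\N^d$ does not depend on $z$. Introduce a visible variable $X_\alpha$ for each $\alpha\in E$ and put
\[
I_T=\ideal{X_\alpha-\bm{x}^\alpha:\alpha\in E},\qquad L_z=\sum_{\alpha\in E}c_\alpha(z)X_\alpha.
\]
The ideal $I_T$ is the kernel of the map $x_i\mapsto x_i$, $X_\alpha\mapsto\bm{x}^\alpha$, so it is toric.

A real loop that satisfies $I_T+\ideal{L_z}$ also satisfies the original ideal. Its visible orbit is infinite, or unbounded, exactly when the projection to $x_1,\dots,x_d$ is. So part (2) of the relevant theorem carries over to $I_T+\ideal{L_z}$. Part (1) carries over too: append the monomials $\bm{f}^\alpha$ to the curve $\bm{f}$ used in its proof, and apply Lemma~\ref{lem:loop}.

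Thus, if the $z$th machine halts, then $I_T+\ideal{L_z}$ has a loop in $\mathcal{C}$, and every such loop has more than $\varphi(z)$ variables. A function $\beta$ as in the statement would give $\varphi(z)<\beta(L_z)$ whenever the machine halts. This would decide the halting problem.
\end{proof}

\subsection{Bit Size for Pure Difference Ideals}\label{sec:bits}
It is observed in \cite[Section~6]{KKV} that the matrices synthesised there may have entries with exponentially many bits. Exponential size is unavoidable for rational loops, whatever their eigenvalues and their number of variables.

\begin{proposition}\label{prop:bits}
Let $d\geq3$. If a non-trivial rational loop satisfies the ideal
\[
\ideal{x_2-x_1^2,\ \dots,\ x_{d-1}-x_{d-2}^2,\ x_{d-1}x_d-1},
\]
then the product of the denominators of the entries of $M$ is at least $2^{2^{d-2}}$.
\end{proposition}
\begin{proof}
Put $K=2^{d-2}$, so that $x_{d-1}=x_1^K$ and $x_d=x_1^{-K}$ on the orbit. The loop is defined over some $\Z[1/N]$, and $x_1$ runs through infinitely many units of this ring. So $v_\ell(x_1(n))$ is unbounded for some prime $\ell$. Hence one of $x_{d-1}$ and $x_d$, say $x$, has valuations that lie in $K\Z$ and are unbounded below.

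Choose $n\geq s$ at which $v_\ell(x(n))$ is smaller than at all earlier times. It is then smaller by at least $K$. The Cayley--Hamilton theorem gives $x(n)=\sum_{i=1}^sc_ix(n-i)$, where the $-c_i$ are coefficients of the characteristic polynomial of $M$. So $v_\ell(c_i)\leq-K$ for some $i$. This coefficient is a signed sum of products of entries in distinct positions of $M$. Therefore $\ell^K$ divides the product of all the denominators.
\end{proof}

\section{Discussion and Conclusions}\label{sec:conclusion}

\noindent\textbf{Related Works.}
The known synthesis procedures use few auxiliary variables or take their number as an input. Humenberger et al.~\cite{HABK} search all loops over the algebraic numbers with a given number of variables. The procedure of~\cite{KKV} uses no auxiliary variables. Hitarth et al.~\cite{HKKV} treat a single quadratic equation with affine loops, which amounts to one auxiliary variable. The work in~\cite{AKSW} asks when a variety is exactly an orbit closure in its given ambient space.

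The closest hardness result is due to Ait El Manssour et al.~\cite[Lemma~2.3]{AKSV}. They show that weak synthesis over $\Z$ or $\Q$ is as hard as Hilbert's tenth problem over the same ring, even in fixed dimension. The integer problem is therefore undecidable, and so is the rational one by the recent preprint~\cite{OAI}, which we do not use. That hardness concerns the constants of a loop and gives no lower bound on the number of its variables. The lower bound in Theorem~\ref{thm:main} holds even when arbitrary real constants are allowed.

Several of our tools come from work on Hilbert's tenth problem. Step~1 adapts Denef's method~\cite{Den} of reading off an integer from a polynomial solution of a Pell equation. Pheidas and Zahidi~\cite{PZ} prove undecidability over polynomial rings when specified unknowns may be required to be non-constant. Loop synthesis offers no way to specify such an unknown, and Step~2 makes up for this. The factorisation of Pell solutions of index $2^k$ into values of a definite binary form, used in Lemma~\ref{lem:sixcurve}, goes back to Davis~\cite{Dav}. Lemma~\ref{lem:quaternion} follows Poonen's use of quaternion traces to express integrality~\cite{Poo}, which continues work of J.~Robinson. The interpolation in Lemma~\ref{lem:curves} is a standard technique for recurrence sequences.
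\smallskip

\noindent\textbf{Conclusions and Future Directions.}
For each class in Corollary~\ref{cor:main}, a search through loops with more and more variables has no computable point at which it may stop. It would be interesting to find the least $d$ for which this happens. Theorem~\ref{thm:six} shows that, for integer loops, bounds in terms of the degree already fail at $d=6$.

We do not settle the question of~\cite{KKV} for the class of \emph{all} non-trivial rational loops, nor its analogue over the algebraic numbers. Our sign conditions are expressed by definite quadratic forms, and a loop with unrestricted denominators and eigenvalues can wander on a level set of such a form.

\begin{example}
Start from any rational solution of the equations in Example~\ref{ex:one} with $(u,v)\neq(0,0)$. Keep $p,q,r,w$ fixed and iterate
\[
(u,v):=\Bigl(\frac{u-4v}{3},\ \frac{2u+v}{3}\Bigr).
\]
This multiplies $u+v\sqrt{-2}$ by $(1+2\sqrt{-2})/3$, which has modulus one and is not a root of unity. We obtain a non-trivial rational loop with six variables that satisfies $J_\nu$. It is not admissible.
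\end{example}

A lower bound for all rational loops along our lines would need a way to express sign conditions that creates no such rotations.

\end{document}
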